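# Recursive Estimation of Hidden Markov Models without Positivity: Persistent Oscillation and Slow Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract—** The recursive maximum-likelihood estimator of a finite Hidden Markov Model was analyzed in [6] through its associated ODE, assuming positive transition and read-out probabilities. We construct two examples that limit how far this analysis can be extended. Both are correctly specified and have four hidden states, a primitive transition matrix and some zero read-out probabilities. The algorithm starts from a strictly positive filter with zero derivative. In the first example the ODE is $\dot\theta=-\theta/2$ and the gain is $1/n$. Nevertheless, from any initial estimate of modulus at least 2, the estimator oscillates forever, with probability tending to 1 as the starting time grows. In the second example the ODE is again globally stable and the gain is $cn^{-\alpha}$. For $\alpha<1/2$ the probability of convergence to the true value is zero. For $1/2<\alpha<1$ the almost sure rate is $n^{1/2-\alpha}$ up to logarithms, instead of the usual $n^{-\alpha/2}$.

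## I. INTRODUCTION

The recursive maximum-likelihood estimator of a Hidden Markov Model (HMM) updates the parameter, the filter and the derivative of the filter together. It was studied by LeGland and Mevel [10] for primitive transition matrices and positive read-out densities. Rates and averaging were treated by Krishnamurthy and Yin [9]. Gerencsér, Molnár-Sáska and Orlovits [6] placed it in the framework of Benveniste, Métivier and Priouret [1], assuming that all transition and read-out probabilities are positive. In that framework, stability of the associated ODE gives convergence with probability tending to 1 as the starting time grows, see [6, Theorems 4.1 and 6.3].

Tadić [11] later proved, under a mixing condition and for analytic parametrizations, that almost every trajectory staying in a compact set converges to a single stationary point. His recursion differs slightly, in that the filter uses the updated parameter.

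All these results rely on the filter forgetting its initial condition. Kaijser [7] showed that forgetting can fail for a primitive chain, see also [2], [8]. This alone need not obstruct estimation: the off-line estimator is consistent without positivity [3]. It is therefore natural to ask whether, for a finite primitive model with a well-behaved ODE, positivity is only a convenience of the proofs.

The purpose of this paper is to show that it is not. In Section IV the ODE is linear and stable and the gain is $1/n$, but the estimator stays bounded and its steps do not even tend to zero. In Section V we give a lower bound for every nonincreasing gain, valid even when the algorithm starts at the true parameter. For gains $cn^{-\alpha}$ with $1/2<\alpha<1$ we match it up to logarithms.

The hidden chain we use is the known one in [8] and [2, Example 3.3]. The parametrized read-outs and the results on the estimator are, to our knowledge, new.

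## II. HIDDEN MARKOV MODELS

Let $(Z_n)$ be independent uniform signs, and let the hidden state be $X_n=(Z_{n-1},Z_n)$. If $Q$ is its transition matrix, then all entries of $Q^2$ equal $1/4$. Thus $Q$ is primitive and the Doeblin condition holds in two steps.

The read-out is
$$Y_n=(Z_{n-1}Z_n,\,R_n,\,R_n'),\qquad R_n\in\{\pm1\}^{r},\quad R'_n\in\{\pm1\}^{r'}.$$
Let $u(\theta)\in\mathbb R^r$ and $v(\theta)\in\mathbb R^{r'}$ be $C^2$ functions of a Euclidean parameter. For $x=(z,z')$ and $y=(e,\rho,\rho')$ the read-out probabilities are
$$b^x(y,\theta)=\mathbf 1\{e=zz'\}\,2^{-r-r'}\exp\big(z'u(\theta)\cdot\rho+v(\theta)\cdot\rho'-\psi(\theta)\big),\tag{1}$$
where $\psi=\sum_i\log\cosh u_i+\sum_j\log\cosh v_j$. The zeros of $b$ do not depend on $\theta$.

The true parameter is $\theta^*=0$ throughout. Put $\xi_n=Z_nR_n$ and $\eta_n=R'_n$. The pairs $(\xi_n,\eta_n)$ are i.i.d. and independent of $(Z_n)$. Their coordinates are independent signs with means $\tanh u_i(0)$ and $\tanh v_j(0)$.

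Write $b=(b^x)_x$ and $B=\operatorname{diag}(b)$. The Baum equation for the predictive filter is given by the map
$$\Phi(y,p,\theta)=\frac{Q^TB(y,\theta)p}{b(y,\theta)^Tp}.$$

## III. ON-LINE ESTIMATION

We study the algorithm (10)–(12) of [6]:
$$\theta_{n+1}=\theta_n+\gamma_{n+1}H_n,\qquad H_n=\frac{(\partial_\theta b)^Tp_n+W_n^Tb}{b^Tp_n},\tag{2}$$
$$p_{n+1}=\Phi,\qquad W_{n+1}=(\partial_p\Phi)W_n+\partial_\theta\Phi .\tag{3}$$
Here $b$, $\Phi$ and their Jacobians are evaluated at $(Y_n,p_n,\theta_n)$. The algorithm starts at a time $N\ge1$ with $\theta_N=\theta^\circ$ and $W_N=0$. Except in Proposition 5.2, $p_N$ is a fixed strictly positive probability vector, for instance the stationary one.

The *mean field* $h(\theta)$ is the almost sure limit of $n^{-1}\sum_{k<n}H_k$ when $\theta_k$ is frozen at $\theta$. The associated ODE is $\dot\theta=h(\theta)$.

Sums over $k<n$ always start at $k=N$. Define
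$$L_n=L_N+\sum_{k<n}u(\theta_k)\cdot\xi_k,\qquad t_n=\tanh L_n,\qquad S_n=\sum_{k<n}u'(\theta_k)^T\xi_k,\tag{4}$$
where $L_N=\frac12\log\big(p_N(X_N)/p_N(-X_N)\big)$.

*Proposition 3.1:* The algorithm is well defined, and the cumulative score $G_n=\sum_{k<n}H_k$ is
$$G_n=t_nS_n+\sum_{k<n}\big(v'(\theta_k)^T\eta_k-\nabla\psi(\theta_k)\big).\tag{5}$$

In particular, $\theta_n$ is measurable with respect to $\mathcal F_n=\sigma(X_N;\ \xi_k,\eta_k,\ N\le k<n)$. All proofs are collected in the Appendix.

## IV. PERSISTENT OSCILLATION UNDER THE GAIN $1/n$

Let $\theta\in\mathbb R$, $r=2$ and $r'=0$, so that there are eight read-out symbols. Write $u=(a,g)$, and assume $a(0)=0.1$ and $g(0)=0$.

*Theorem 4.1:* There are $C^\infty$ functions $a,g$ such that $h(\theta)=-\theta/2$ for every $\theta$, and the following holds. Let $\gamma_n=1/n$ and fix $|\theta^\circ|\ge2$. With probability tending to 1 as $N\to\infty$, the sequence $(\theta_n)$ is bounded, $|\theta_n|\ge0.4$ for all $n\ge N$, and
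$$\liminf_n|\theta_n|\le0.6,\qquad \limsup_n|\theta_n|\ge0.98,\qquad \limsup_n|\theta_{n+1}-\theta_n|\ge0.02.\tag{6}$$

The function $\theta^2$ satisfies the global Lyapunov condition (A6) of [6], and $h'(\theta^*)<0$. Since $|\theta_n|\ge0.4$ at all times, no stopped version of the algorithm converges to $\theta^*$ on this event either. Thus the conclusion of [6, Theorem 4.1] does not extend to finite primitive HMMs.

The oscillation survives perturbation of the model.

*Theorem 4.2:* Fix $\theta^\circ\ge2$. The statements about $(\theta_n)$ in Theorem 4.1 hold for every $C^2$ pair that agrees with $(a,g)$ at 0 and is sufficiently close to it in $C^1[0,\theta^\circ+1]$. In particular they hold for a pair of polynomials, and hence for an analytic parametrization.

No formula for $h$ is asserted in Theorem 4.2.

The idea of the construction is as follows. The estimate is a posterior average of two slowly moving points, one for each hidden path compatible with the data. We arrange that each point settles where the *other* path fits better. The posterior then keeps changing sides. Since $S_n$ grows linearly, the gain $1/n$ does not damp the resulting jumps.

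## V. SLOWLY DECREASING GAINS

Now let $\theta\in\mathbb R^3$, $r=r'=3$ and $u(\theta)=v(\theta)=\theta$. With $\tanh$ acting coordinatewise, (5) becomes
$$G_n=t_nS_n+V_n-2\sum_{k<n}\tanh\theta_k,\qquad S_n=\sum_{k<n}\xi_k,\quad V_n=\sum_{k<n}\eta_k.\tag{7}$$
The variables $\xi_k,\eta_k$ are independent and uniform on $\{\pm1\}^3$. By the law of large numbers, $h(\theta)=-2\tanh\theta$. So the ODE is globally asymptotically stable and $h'(0)=-2I$.

*Theorem 5.1:* In this model, let $N$ and $\theta^\circ$ be arbitrary.

(i) Let $(\gamma_n)$ be positive and nonincreasing. Almost surely on $\{\theta_n\to0\}$, for infinitely many $n$,
$$\max_{n\le k\le2n}|\theta_k|\ge\frac{\gamma_{2n}\sqrt n}{2(\log n)^2}.$$

(ii) If $\gamma_n=cn^{-\alpha}$ with $c>0$ and $0<\alpha<1/2$, then $P(\theta_n\to0)=0$.

(iii) If $\gamma_n=cn^{-\alpha}$ with $c>0$ and $1/2<\alpha<1$, then almost surely
$$|\theta_n|=O\big(n^{1/2-\alpha}\sqrt{\log n}\big),\qquad \limsup_n\, n^{\alpha-1/2}(\log n)^2|\theta_n|>0 .$$

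The lower bound rests on the following fact, which does not depend on the update rule.

*Proposition 5.1:* Let $(\theta_n)$ be any $(\mathcal F_n)$-adapted sequence in $\mathbb R^3$, and define $G_n$ by (4) and (7). Almost surely on $\{\theta_n\to0\}$, for infinitely many $n$,
$$\max_{n\le k\le2n}|G_k-G_n|\ge\sqrt n/(\log n)^2 .$$

The loss in Theorem 5.1 comes from the filter keeping both hidden paths. If one is excluded, the usual rate returns, with the same model and the same ODE.

*Proposition 5.2:* Let $p_N$ instead be uniform on the two states with first coordinate $+1$. If $\gamma_n=cn^{-\alpha}$ with $c>0$ and $0<\alpha<1$, then $|\theta_n|=O(n^{-\alpha/2}\sqrt{\log n})$ almost surely.

For example, with $\alpha=2/3$ a strictly positive initial filter changes the exponent from $1/3$ to $1/6$.

## VI. APPENDIX

We use two standard martingale facts, see [4, Chapter 4].

(M1) Almost surely, a martingale with bounded increments either converges or has $\limsup=+\infty$ and $\liminf=-\infty$.

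(M2) Let $E_n\in\mathcal F_\infty$. Almost surely on $\{\limsup_n P(E_n|\mathcal F_n)>0\}$, infinitely many $E_n$ occur. This is Lévy's zero-one law applied to the unions $\bigcup_{k\ge j}E_k$.

### Proof of Proposition 3.1

Fix a realization, and run the Baum equation with parameter $\theta_k+\epsilon$ at step $k$. Call the solution $p_k(\epsilon)$. By (3) and induction, $p_k(0)=p_k$ and $\partial_\epsilon p_k(0)=W_k$. Hence $G_n$ is the gradient at $\epsilon=0$ of the logarithm of
$$\prod_{k<n}b(Y_k,\theta_k+\epsilon)^Tp_k(\epsilon).$$

This product is the likelihood of the time-varying model, so it is a sum over hidden paths. Exactly two paths agree with the observed products $Z_{k-1}Z_k$, namely $(X_k)$ and $(-X_k)$. Their prior weights have ratio $e^{2L_N}$. By (1), up to a positive factor independent of $\epsilon$, the likelihood is
$$\cosh\Big(L_N+\sum_{k<n}u(\theta_k+\epsilon)\cdot\xi_k\Big)\exp\sum_{k<n}\big(v(\theta_k+\epsilon)\cdot\eta_k-\psi(\theta_k+\epsilon)\big).$$
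It is positive, so inductively no denominator vanishes. Differentiation gives (5). ∎

### Proof of Theorems 4.1 and 4.2

We first give sufficient conditions for oscillation, and then construct functions satisfying them.

Put $m=\tanh0.1$ and $\mu=0.009$. The coordinates $\xi^1_n,\xi^2_n$ have means $m$ and 0. Define
$$F_\pm(\theta)=\theta-\psi'(\theta)\pm ma'(\theta),$$
$$n\theta_n^\pm=N\theta^\circ+\sum_{k<n}\big(\theta_k-\psi'(\theta_k)\big)\pm S_n .$$
With $\gamma_n=1/n$, (2) gives $n\theta_n=N\theta^\circ+\sum_{k<n}\theta_k+G_n$. By (5),
$$\theta_n=w_n\theta_n^++(1-w_n)\theta_n^-,\qquad w_n=\frac{1+t_n}2=\frac1{1+e^{-2L_n}}.\tag{8}$$
Moreover,
$$n\theta_n^\pm=N\theta^\circ+\sum_{k<n}F_\pm(\theta_k)\pm M_n,\qquad L_n=L_N+\sum_{k<n}ma(\theta_k)+M'_n,\tag{9}$$
where $M,M'$ are martingales vanishing at time $N$.

Let $A\ge2$, $0<d\le0.02$ and $K=\log(1/d)$ satisfy
$$(A+3)(K+6)Ad\le0.02\,\mu.\tag{10}$$
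Put $I=[0.4,1+d]$ and $J=[1-3d/2,1+d]$. Consider the following conditions.

**(C1)** On $I$ we have $|a|<0.11$, $\;0.27<g<1$, $\;ma>-Ad$ and $|F_\pm|<A$.

**(C2)** We have $ma>\mu$ on $[0.4,0.8]$, and $a<0$ on $J$.

**(C3)** We have $|F_--1/2|<0.04$ on $J$, $\;F_+>1.2$ on $[1-3d/2,1-d/2]$, and $F_+<0.8$ on $[1+d/2,1+d]$.

**(C4)** We have $a(\theta^\circ)>0$. For some $T>0$, the solution of
$$\dot x^\pm=F_\pm(x^+)-x^\pm,\qquad \dot\Lambda=e^sma(x^+),\qquad x^\pm(0)=\theta^\circ,\quad\Lambda(0)=0$$
satisfies $0.9<x^+(s)<\theta^\circ+1$ and $\Lambda(s)>0$ for $0<s\le T$. At the endpoint,
$$|x^+(T)-1|<0.8d,\qquad |x^-(T)-1/2|<0.06.$$

*Lemma 6.1:* Let $\theta^\circ\ge2$. If (10) and (C1)–(C4) hold, then so do the statements about $(\theta_n)$ in Theorem 4.1.

*Proof:* Constants, including those in $O(\cdot)$, may depend on the model, $\theta^\circ$ and the initial filter. They do not depend on $N$, the time or the realization.

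Let $f$ be a convex function with
$$f'(l)=\min\{\max\{l+4,1\},K+6\}.$$
Put $D_k=E[f(L_{k+1})-f(L_k)|\mathcal F_k]$ and $M''_n=f(L_n)-f(L_N)-\sum_{k<n}D_k$.

Stop $M,M',M''$ at the first exit of $\theta_n$ from $[0,\theta^\circ+1]$. The stopped martingales have bounded increments. Let $\Omega_N$ be the event that all three have modulus at most $n^{2/3}$ for every $n\ge N$. By Azuma's inequality,
$$P(\Omega_N^c)\le6\sum_{n\ge N}e^{-c_0n^{1/3}}\to0$$
for some $c_0>0$. From now on we work on $\Omega_N$, with $N$ large.

*Step 1: the transient.* Put $N_1=\lfloor Ne^T\rfloor$ and $s_n=\log(n/N)$. Let $\nu$ be the first time at which $|\theta_n-\theta_n^+|>N^{-1/4}$ or $\theta_n\notin[0,\theta^\circ+1]$.

Integrating the equations in (C4) and passing to Riemann sums gives, for $n\le N_1$,
$$nx^\pm(s_n)=N\theta^\circ+\sum_{k<n}F_\pm(x^+(s_k))+O(1),$$
$$N\Lambda(s_n)=\sum_{k<n}ma(x^+(s_k))+O(1).$$
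The functions $F_\pm$ and $a$ are Lipschitz on $[0,\theta^\circ+1]$. Subtract these identities from (9) and apply the discrete Gronwall inequality. For $n\le\min(\nu,N_1)$ we get
$$|\theta_n^\pm-x^\pm(s_n)|+|L_n/N-\Lambda(s_n)|=O(N^{-1/4}).\tag{11}$$

Suppose $\nu\le N_1$. We claim that
$$|\theta_\nu-\theta_\nu^+|=(1-w_\nu)|\theta^+_\nu-\theta^-_\nu|=O(N^{-0.3}).\tag{12}$$
Choose $\bar s\in(0,T)$ with $a(x^+)>0$ on $[0,\bar s]$. There are three cases, with $c_1>0$ a constant.

- If $\nu-N\le N^{0.7}$, then $|\theta_\nu^+-\theta_\nu^-|=2|S_\nu|/\nu=O(N^{-0.3})$.
- If $\nu-N>N^{0.7}$ and $s_\nu\le\bar s$, then by (11) the numbers $a(\theta_k)$, $k<\nu$, are bounded below by a positive constant. So (9) gives $L_\nu\ge c_1N^{0.7}$.
- If $s_\nu>\bar s$, then (11) and (C4) give $L_\nu\ge c_1N$.

In the last two cases, (12) follows from $1-w_\nu\le e^{-2L_\nu}$.

Now (11), (12) and (C4) contradict the definition of $\nu$. Hence $\nu>N_1$. It follows that $0.4\le\theta_n\le\theta^\circ+1$ up to time $N_1$, and
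$$|\theta^+_{N_1}-1|<0.8d,\qquad|\theta^-_{N_1}-1/2|<0.06,\qquad L_{N_1}>0.\tag{13}$$

*Step 2: an occupation bound.* Let $\Gamma=[1-d,1+d]\times[0.4,0.6]$. Suppose that $(\theta_k^+,\theta_k^-)\in\Gamma$ for $N_1\le k<j$. For these $k$ we have $\theta_k\in I$, and (8) and (C1) give:

(a) If $L_k<-1$, then $w_k<0.12$ and $\theta_k<0.8$.

(b) If $L_k>K$, then $\theta_k^+-d^2\le\theta_k\le\theta_k^+$. In particular $\theta_k\in J$.

(c) We have $0.16<|L_{k+1}-L_k|<2$, and this increment has the sign of $\xi_k^2$.

By convexity,
$$D_k\ge f'(L_k)\,ma(\theta_k)\ge-(K+6)Ad.$$
If $L_k<-1$, the middle expression exceeds $\mu$, by (a) and (C2). If $-1\le L_k\le K$, the step stays in the interval where $f''=1$. This adds at least $0.16^2/2>\mu$ to the lower bound. Therefore
$$D_k\ge\mu\mathbf 1\{L_k\le K\}-(K+6)Ad.\tag{14}$$

Let $N_1\le i<j$. The drift of $L$ is positive below $-1$, and $L_{N_1}>0$. Considering the last passage below $-1$, we obtain $L_i\ge-3-2j^{2/3}$.

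Let $n(i,j)$ be the number of $k\in[i,j)$ with $L_k\le K$. If there are any, let $k'$ be the last. Then $L_{k'+1}\le K+2$, and since $f$ is increasing and Lipschitz,
$$\sum_{k=i}^{k'}D_k\le f(K+2)-f(L_i)+2j^{2/3}=O(j^{2/3}).$$
Combining this with (14) and (10) gives
$$(A+3)\,n(i,j)\le0.02\,(j-i)+O(j^{2/3}).\tag{15}$$

*Step 3: the pair $(\theta^+_n,\theta^-_n)$ never leaves $\Gamma$.* Suppose it first leaves at time $j>N_1$. Let $z_n$ be a coordinate that exits, and let $F$ be the corresponding function $F_+$ or $F_-$. Put $\sigma=1$ for an upward exit and $\sigma=-1$ for a downward one. Define
$$\beta=1+0.8\sigma d\ \text{ if } z=\theta^+,\qquad\beta=1/2+0.06\sigma\ \text{ if } z=\theta^-.$$
Then $\sigma(z_j-\beta)>0.2d$. By (13) there is a last $i\in[N_1,j)$ with $\sigma(z_i-\beta)\le0$.

If $i<k<j$ and $L_k>K$, then (b) and (C3) give $\sigma(F(\theta_k)-\beta)\le-0.02$. For every other $k\in[i,j)$ this quantity is at most $A+2$. By (9),
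$$\begin{aligned}0.2\,d\,j&\le\sigma\big[j(z_j-\beta)-i(z_i-\beta)\big]\\&\le-0.02(j-i)+(A+3)\big(n(i,j)+1\big)+2j^{2/3}.\end{aligned}$$
By (15), the right side is at most a constant times $j^{2/3}$. This is impossible for large $N$. So $\theta_n\in I$, and (a)–(c) hold, at all times from $N_1$ on.

*Step 4: oscillation.* If $L_n>K$ for all large $n$, then (b), (C2) and (9) force $L_n\to-\infty$, a contradiction. Similarly, by (a), $L_n<-1$ cannot hold for all large $n$. By (c), $L_n$ cannot jump over $[-1,K]$, so it visits this interval infinitely often.

Fix an integer $q$. At each visit, the conditional probability that the next $q$ signs $\xi_k^2$ are all positive is $2^{-q}$. The same holds for negative signs. By (M2) and (c), almost surely on $\Omega_N$,
$$\limsup_n L_n=+\infty,\qquad\liminf_n L_n=-\infty.$$
Together with (8) and Step 3, this gives the first two inequalities in (6).

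Finally, $L_nL_{n+1}\le0$ infinitely often. At such times (c) gives $|t_{n+1}-t_n|\ge\tanh0.16>0.15$. Also $\theta^\pm_{n+1}-\theta_n^\pm=O(1/n)$ and $\theta_n^+-\theta_n^-\ge0.38$. By (8),
$$|\theta_{n+1}-\theta_n|\ge0.15\cdot0.19-O(1/n)$$
at these times. This proves the last inequality in (6). ∎

*Lemma 6.2:* There are constants $A,d$ satisfying (10), an even $C^\infty$ function $a$ with $a(0)=0.1$, and an odd $C^\infty$ function $g$, such that $h(\theta)=-\theta/2$ and (C1)–(C4) hold for every $\theta^\circ\ge2$.

*Proof:* Fix two $C^\infty$ functions.

- $\chi$ is even and takes values in $[0,1]$. It equals 0 when $\big||\theta|-1\big|\le0.1$, and 1 when $\big||\theta|-1\big|\ge0.2$.
- $\varphi$ is positive on $(-2,2)$ and zero elsewhere. It satisfies $\varphi'=-1$ on $[-3/2,-1/2]$ and $\varphi'\ge-1/4$ on $[1/2,2]$.

Put
$$A=2+\max\varphi+\max|\varphi'|+\max|\chi'|,\qquad T_0=1+\log(20(A+1)).$$
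Choose $d\le0.02$ so small that (10) holds, $d\max\varphi\le0.2m$, and $Ade^{T_0}<\mu/2$. Define
$$a(\theta)=0.1\chi(\theta)-\frac d{2m}\,\varphi\Big(\frac{|\theta|-1}d\Big).$$
This is a difference of two nonnegative smooth functions with disjoint supports. Hence $|a|$ is smooth, $|a|\le0.1$, and $a'=0$ wherever $a=0$.

Let $\lambda(z)=mz-\log\cosh z$. On $[0,0.1]$ this function increases from 0 to $\lambda(0.1)<0.01$. Let $g(\theta)$ have the sign of $\theta$ and satisfy
$$\log\cosh g(\theta)=\theta^2/4-\lambda(0.1)+\lambda(|a(\theta)|).\tag{16}$$
The right side equals $\theta^2/4$ for $|\theta|\le0.8$, and exceeds $0.15$ elsewhere. The map $z\mapsto\operatorname{sgn}(z)\sqrt{\log\cosh z}$ is a smooth diffeomorphism of $\mathbb R$, so $g$ is smooth. By (16),
$$\psi=\theta^2/4+m|a|-\lambda(0.1).$$

With $\theta$ frozen, $S_n/n\to ma'(\theta)$ and $L_n/n\to ma(\theta)$ almost surely. Thus $t_nS_n/n\to m|a|'(\theta)$, also at the zeros of $a$. By (5), $h=m|a|'-\psi'=-\theta/2$.

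For $\theta>0$ we have
$$F_+(\theta)=\theta/2-\varphi'\big((\theta-1)/d\big),\qquad F_-(\theta)=\theta/2-0.2m\chi'(\theta).$$
On $I$, (16) gives $0.04\le\log\cosh g\le0.27$, and hence $0.28<g<1$. Also $0.1m>\mu$. Conditions (C1)–(C3) now follow directly from the choices of $\chi$ and $\varphi$.

It remains to check (C4). We have $x^+(s)=x^-(s)=\theta^\circ e^{-s/2}$ up to the time $s_0>1$ at which this value is $1.2$. On this interval $a(x^+)=0.1$, so $\Lambda$ is positive for $s>0$ and $\Lambda(s_0)\ge\mu e^{s_0}/2$.

Next, $\dot x^+\le-1/4$ when $x^+\ge1+d/2$, while $\dot x^+>0$ at $x^+=1-d/2$. Hence $|x^+(s)-1|\le d/2$ for $s\ge s_0+1$.

From time $s_0$ on we have $|F_-(x^+)|\le A$, and so $|x^-|\le A$. From time $s_0+1$ on we have $\dot x^-=x^+/2-x^-$. At $T=s_0+T_0$ this yields
$$|x^-(T)-1/2|\le d/4+(A+1)e^{1-T_0}<0.06.$$
Finally, $ma>-Ad$ everywhere. So on $[s_0,T]$,
$$\Lambda\ge e^{s_0}\big(\mu/2-Ade^{T_0}\big)>0.$$
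This proves (C4). ∎

*Proof (Theorems 4.1 and 4.2):* The two lemmas prove Theorem 4.1 for $\theta^\circ\ge2$. Since $a$ is even and $g$ is odd, the recursion given by (2), (4) and (5) is invariant under $(\theta,\xi^2)\mapsto(-\theta,-\xi^2)$. This covers $\theta^\circ\le-2$.

For Theorem 4.2, a small $C^1$ perturbation changes $a$, $g$ and $F_\pm$ uniformly little on $[0,\theta^\circ+1]$. Conditions (C1)–(C3) are strict inequalities on compact sets, so they persist. Condition (C4) persists by continuous dependence of solutions, with positivity of $\Lambda$ near $s=0$ ensured by $a(\theta^\circ)>0$. Thus Lemma 6.1 applies. Polynomial pairs are obtained by approximating $a'$ and $g'$ uniformly and integrating from 0. ∎

### Proof of Proposition 5.1

The next lemma is a case of the escape rate of Dvoretzky and Erdős [5]. We include a proof for our step distribution.

*Lemma 6.3:* Almost surely, $|S_n|\ge\sqrt n(\log n)^{-3/2}$ for all large $n$.

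*Proof:* The three coordinates of $S$ are independent simple random walks. Therefore $P(|S_k|\le R)\le C(R/\sqrt k)^3$ for $R\ge1$ and $k\ge2N$.

Take $n=2^i$ large and $R=2\sqrt n(\log n)^{-3/2}$. Let $P_i$ be the probability that $|S_k|\le R$ for some $k\in[n,2n]$. At each lag $0\le j\le R^2/6$ after the first such time, Chebyshev's inequality gives $|S|\le2R$ with conditional probability at least $1/2$. Hence
$$P_iR^2/12\le\sum_{k=n}^{3n}P(|S_k|\le2R)=O(R^3/\sqrt n).$$
So $P_i=O(i^{-3/2})$, and the Borel–Cantelli lemma applies. ∎

*Proof (Proposition 5.1):* Fix a large $n$ and put $\tau=\lceil n/(\log n)^4\rceil\le n$. Let $e$ be an $\mathcal F_n$-measurable unit vector orthogonal to $S_n$. Probabilities and expectations below are conditional on $\mathcal F_n$.

The variables $e\cdot\xi_k$ and $e\cdot\eta_k$, $k\ge n$, are independent and centered, have variance 1, and are bounded by $\sqrt3$. By the Berry–Esseen theorem there is an absolute constant $\pi_0\in(0,1)$ such that, for large $n$, the event
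$$E^1=\big\{e\cdot(V_{n+\tau}-V_n)\ge3\sqrt\tau,\ \ |e\cdot(S_{n+\tau}-S_n)|\le\sqrt\tau\big\}$$
has probability at least $\pi_0$. Put $\delta=\pi_0/16$ and $C_0=(24/\pi_0)^{1/2}$. By Doob's inequality, the event
$$E^2=\big\{|S_k-S_n|\le C_0\sqrt\tau\text{ and }|V_k-V_n|\le C_0\sqrt\tau\text{ for }n\le k\le n+\tau\big\}$$
fails with probability at most $6/C_0^2=\pi_0/4$.

Assume for the moment that $|\theta_k|\le\delta/2$ for all $k\ge n$. Define the stopping time
$$\nu=\min\big(n+\tau,\ \inf\{k>n:|L_k-L_n|\ge\delta\}\big).$$
Then $|L_\nu-L_n|\le2\delta$, and optional stopping gives
$$E\sum_{k=n}^{\nu-1}|\theta_k|^2=E(L_\nu-L_n)^2\le4\delta^2.$$
By the Cauchy–Schwarz and Markov inequalities, the event
$$E^3=\Big\{2\sum_{k=n}^{\nu-1}|\tanh\theta_k|\le\sqrt\tau\Big\}$$
fails with probability at most $4\delta=\pi_0/4$. Thus $E^1\cap E^2\cap E^3$ has probability at least $\pi_0/2$.

By (7),
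$$G_\nu-G_n=(t_\nu-t_n)S_n+t_\nu(S_\nu-S_n)+(V_\nu-V_n)-2\sum_{k=n}^{\nu-1}\tanh\theta_k.\tag{17}$$
Fix an integer $\ell$ and suppose that
$$|L_n|\le\ell,\qquad|S_n|\ge\sqrt n(\log n)^{-3/2}.\tag{18}$$
On $E^1\cap E^2\cap E^3$ there are two cases.

- If $\nu=n+\tau$, take the scalar product of (17) with $e$. The first term vanishes, so $|G_\nu-G_n|\ge(3-1-1)\sqrt\tau=\sqrt\tau$.
- If $\nu<n+\tau$, then $|t_\nu-t_n|\ge\delta/\cosh^2(\ell+1)$. Hence
$$|G_\nu-G_n|\ge\frac{\delta|S_n|}{\cosh^2(\ell+1)}-(2C_0+1)\sqrt\tau\ge\sqrt\tau,$$
once $n$ exceeds a threshold depending only on $\ell$.

For a general adapted sequence, apply this argument with $\theta_k$ replaced by $\theta_k\mathbf 1\{|\theta_k|\le\delta/2\}$ for $k\ge n$. It shows that the event
$$E_n=\Big\{\max_{n\le k\le2n}|\theta_k|>\delta/2\Big\}\cup\Big\{\max_{n\le k\le2n}|G_k-G_n|\ge\frac{\sqrt n}{(\log n)^2}\Big\}$$
satisfies $P(E_n|\mathcal F_n)\ge\pi_0/2$ under (18), for large $n$.

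On $\{\sup_k|\theta_k|\le q\}$, the process $L$ agrees with a martingale with bounded increments. Applying (M1) for each integer $q$, we get $\liminf_n|L_n|<\infty$ almost surely on $\{\theta_n\to0\}$. By Lemma 6.3, on this event (18) holds infinitely often for some $\ell$. By (M2), infinitely many $E_n$ occur. Since $\theta_n\to0$, the first event in the definition of $E_n$ occurs only finitely often. ∎

### Proof of Theorem 5.1 and Proposition 5.2

*Lemma 6.4:* Let $\gamma_n=cn^{-\alpha}$ with $c>0$ and $0<\alpha<1$. Let $\varepsilon_n=Cn^{-\kappa}\sqrt{\log n}$ with $C,\kappa>0$. Suppose that $x_n\ge0$ and, for large $n$,
$$x_{n+1}\le x_n-2\gamma_{n+1}\tanh x_n+3\gamma_{n+1}\varepsilon_n.\tag{19}$$
Then $x_n\le4\varepsilon_n$ for large $n$.

*Proof:* For large $n$, the map $x\mapsto x-2\gamma_{n+1}\tanh x$ is increasing, $2\tanh4\varepsilon_n\ge7\varepsilon_n$, and $\varepsilon_{n+1}\ge(1-\gamma_{n+1})\varepsilon_n$. Hence $x_n\le4\varepsilon_n$ implies $x_{n+1}\le4\varepsilon_{n+1}$.

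Suppose instead that $x_n>4\varepsilon_n$ for all large $n$. Then (19) gives $x_{n+1}\le x_n-\gamma_{n+1}\tanh x_n$. So $x_n$ decreases to zero faster than any power of $n$, a contradiction. ∎

*Proof (Theorem 5.1):* By (2), for $n<j\le2n$,
$$G_j-G_n=\sum_{k=n}^{j-1}(\theta_{k+1}-\theta_k)/\gamma_{k+1}.$$
The weights $1/\gamma_k$ are nondecreasing, so summation by parts gives
$$|G_j-G_n|\le\frac2{\gamma_{2n}}\max_{n\le k\le2n}|\theta_k|.$$
Proposition 5.1 now proves (i). For $\alpha<1/2$ the lower bound in (i) tends to infinity, which proves (ii).

For (iii), put $U_n=t_nS_n+V_n$ and $\tilde\theta_n=\theta_n-\gamma_nU_n$. By (2) and (7),
$$\tilde\theta_{n+1}=\tilde\theta_n-2\gamma_{n+1}\tanh(\tilde\theta_n+\gamma_nU_n)+(\gamma_n-\gamma_{n+1})U_n .$$
Let $\varepsilon_n=n^{1/2-\alpha}\sqrt{\log n}$. Since $|U_n|\le|S_n|+|V_n|$, the law of the iterated logarithm gives, almost surely for large $n$,
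$$\gamma_n|U_n|\le\varepsilon_n,\qquad(\gamma_n-\gamma_{n+1})|U_n|\le\gamma_{n+1}\varepsilon_n.$$
As $\tanh$ is odd and 1-Lipschitz, the modulus of each coordinate of $\tilde\theta_n$ satisfies (19). Lemma 6.4 gives the upper bound in (iii). In particular $\theta_n\to0$ almost surely, and (i) gives the lower bound. ∎

*Proof (Proposition 5.2):* Only one compatible path now has positive prior weight. The proof of Proposition 3.1 gives (7) with $t_n$ replaced by the constant sign $Z_{N-1}$.

Define $\zeta_N=0$ and
$$\zeta_{n+1}=(1-2\gamma_{n+1})\zeta_n+\gamma_{n+1}(Z_{N-1}\xi_n+\eta_n).$$
Then $\zeta_n$ is a weighted sum of independent bounded centered vectors. The sum $\Sigma_n$ of the squared weights satisfies
$$\Sigma_{n+1}=(1-2\gamma_{n+1})^2\Sigma_n+\gamma_{n+1}^2.$$
Since $\gamma_n/\gamma_{n+1}=1+o(\gamma_n)$, induction gives $\Sigma_n=O(\gamma_n)$. By Hoeffding's inequality and the Borel–Cantelli lemma, $|\zeta_n|=O(\sqrt{\gamma_n\log n})$ almost surely.

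The difference $\tilde\theta_n=\theta_n-\zeta_n$ satisfies
$$\tilde\theta_{n+1}=\tilde\theta_n-2\gamma_{n+1}\tanh(\tilde\theta_n+\zeta_n)+2\gamma_{n+1}\zeta_n.$$
So Lemma 6.4 applies to the modulus of each coordinate, with $\kappa=\alpha/2$ and $C$ large. ∎

## VII. CONCLUSION

We have shown that, for finite primitive Hidden Markov Models with zero read-out probabilities, the associated ODE does not determine the behaviour of the recursive estimator. With the gain $1/n$, a linear stable ODE can coexist with permanent oscillation. With more slowly decreasing gains, a filter that does not forget can reduce the rate or prevent convergence, even from the true parameter.

Two questions remain open here. Theorem 5.1 does not decide convergence at $\alpha=1/2$. We have also not shown that the exponent $\alpha-1/2$ is the worst possible among finite primitive models with nonsingular $h'(\theta^*)$.

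## REFERENCES

[1] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

[2] P. Chigansky and R. van Handel. A complete solution to Blackwell's unique ergodicity problem for hidden Markov chains. *Ann. Appl. Probab.*, 20(6):2318–2345, 2010.

[3] R. Douc, E. Moulines, J. Olsson and R. van Handel. Consistency of the maximum likelihood estimator for general hidden Markov models. *Ann. Statist.*, 39(1):474–513, 2011.

[4] R. Durrett. *Probability: Theory and Examples.* 5th edition, Cambridge University Press, 2019.

[5] A. Dvoretzky and P. Erdős. Some problems on random walk in space. *Proc. Second Berkeley Symposium on Mathematical Statistics and Probability*, 353–367, 1951.

[6] L. Gerencsér, G. Molnár-Sáska and Zs. Orlovits. Recursive estimation of Hidden Markov Models. *Proc. 44th IEEE Conference on Decision and Control and European Control Conference*, 2005.

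[7] T. Kaijser. A limit theorem for partially observed Markov chains. *Ann. Probab.*, 3(4):677–696, 1975.

[8] F. Kochman and J. Reeds. A simple proof of Kaijser's unique ergodicity result for hidden Markov α-chains. *Ann. Appl. Probab.*, 16(4):1805–1815, 2006.

[9] V. Krishnamurthy and G. Yin. Recursive algorithms for estimation of hidden Markov models and autoregressive models with Markov regime. *IEEE Trans. Inform. Theory*, 48(2):458–476, 2002.

[10] F. LeGland and L. Mevel. Recursive estimation in hidden Markov models. *Proc. 36th IEEE Conference on Decision and Control*, 3468–3473, 1997.

[11] V. B. Tadić. Analyticity, convergence, and convergence rate of recursive maximum-likelihood estimation in hidden Markov models. *IEEE Trans. Inform. Theory*, 56(12):6406–6432, 2010.
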